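# Exact Decoding of Sparse Binary Vectors over Gaussian Channels: A Conditional Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-aware sphere decoding solves $\ell_0$-constrained integer least-squares problems exactly, at a cost that depends on the noise level. We ask how sparse the unknown must be for exact decoding to be cheap at *every* noise level. We consider binary vectors with at most $l$ ones, observed in Gaussian noise through an $n\times m$ i.i.d. Gaussian matrix, $n\ge m$.

Our main result is a reduction from the negatively spiked Wishart problem that applies to every decoder that is never wrong. Suppose that this problem is as hard as the low-degree method predicts, $n/m$ is fixed, and $l=m^\vartheta$ with $1/2<\vartheta<1$. Then at the worst noise level no such decoder has expected complexity $\exp(m^{2\vartheta-1-c})$, for any $c>0$. Unconditionally, we give an exact decoder with expected complexity $\mathrm{poly}(n)\exp(O(l^2\ln^2(en/l)/n))$ at every noise level. This is polynomial for $l=O(\sqrt{n/\ln n})$. Under the same hypothesis, the reduction also rules out polynomial expected time for exact maximum-likelihood detection in square binary MIMO systems at $\mathrm{SNR}=r\ln m$, $0<r<1$.

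## I. Introduction

Let $\mathcal X=\{x\in\{0,1\}^m:\|x\|_0\le l\}$. For $H\in\mathbb R^{n\times m}$ and $y\in\mathbb R^n$, the sparse integer least-squares problem over the binary alphabet is

$$\min_{x\in\mathcal X} f(x),\qquad f(x)=\tfrac12\|y-Hx\|^2. \tag{1}$$

We use the model of Barik and Vikalo [1]. Here $n\ge m$, the entries of $H$ are independent $\mathcal N(0,1)$ variables, and $y=Hx_t+\nu$ for a fixed $x_t\in\mathcal X$ and independent noise $\nu\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. A decoder is *exact* if every answer it returns, on any input, is a minimizer of (1). Sphere decoders are exact. Complexity is counted in arithmetic operations on real numbers.

Problem (1) is NP-hard [2], which says little about random instances. The expected complexity of sphere decoding was computed in [3], and that of its sparsity-aware version in [1]. Without sparsity it is exponential at every fixed signal-to-noise ratio (SNR) [4]. These analyses concern particular tree searches and leave room for better ones, such as searches pruned by lower bounds [5]. Del Pia and Zhou [6] give sufficient conditions for a semidefinite relaxation to solve a ternary version of (1). Papailiopoulos [7] obtains polynomial-time MIMO detection at the maximum-likelihood recovery threshold. None of these works determines the cost of solving (1) when the noise is strong enough that the minimizer differs from $x_t$ in many places.

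We ask how large $l$ can be if *some* exact decoder is to be fast for *all* $\sigma$. Under a standard hardness hypothesis, and for $n/m$ fixed, the threshold is $l=m^{1/2}$ at the level of exponents.

- Theorem 1 gives an exact decoder whose expected complexity is polynomial in $n$ times $e^{O(u)}$, where
$$L=\ln(en/l),\qquad u=l^2L^2/n.$$
Exhaustive search has exponent about $lL$. The bound is unconditional, is uniform in $\sigma$ and $x_t$, and extends to all moments.
- Theorem 2, the main result, turns any exact decoder into a test for a spiked Wishart problem. At a suitable noise level, and for $\|x_t\|_0\le l/2$, that problem has dimension $\Theta(u)$. The ratio $n/m$ may be any constant $\ge1$, so $H$ may have condition number arbitrarily close to one.

We know of no earlier average-case lower bound in this model that covers all exact decoders.

The closest earlier work is on certification. Bandeira, Kunisky and Wein [8] hide a vector in the kernel of a negatively spiked matrix to show conditional hardness of certifying bounds on random quadratic forms. We borrow that device. The scale $l^2/n$ is known from certifying restricted isometry of wide matrices [9], [10], and our certificate extrapolates from small submatrices as in [10]. Negative spikes also give hardness of sparse regression with ill-conditioned designs [11], [12]. The new difficulty in (1) is that the linear part of the objective settles almost all coordinates, and the remaining ones depend on $H$ itself.

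We also use reliability ordering [13], first-moment counts of local minima [14], adaptive successive decoding [15] and Gaussian conditioning [16].

Section II describes the decoder and Section III analyzes it. Section IV gives the lower bound, and Section V applies it to MIMO detection. Section VI concludes. The lemmas are proved in the Appendix.

## II. Algorithms

### A. Sparsity-aware sphere decoding

The decoder of [1] triangularizes $H$ and fixes one coordinate per level of a tree. It discards a node whose partial squared distance exceeds the squared radius, or whose weight exceeds $l$.

In strong noise the first test does little. Let $n=m$, $l=o(m)$ and $\sigma^2\ge4l$. A node at level $k$ with $\eta\le2l$ errors has partial squared distance $(\sigma^2+\eta)\chi^2_k$ [1], and there are $e^{o(m)}$ sparse nodes. With probability $1-o(1)$, all these distances at level $\lfloor m/2\rfloor$ are therefore below $0.8m\sigma^2$, while all full squared distances exceed $0.9m\sigma^2$. Any radius that admits a solution then forces $\binom{\lfloor m/2\rfloor}{l}$ visits.

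### B. Tree search with a digit budget

Put $W=H^TH-nI$ and $w=\max_{i,j}|W_{ij}|$, and define

$$a(x)=x+\frac{H^T(y-Hx)}n,\qquad D_a(x,x')=\sum_i(\tfrac12-a_i)(x'_i-x_i).$$

For binary $x,x'$ and $d=x'-x$, expanding the square gives

$$f(x')-f(x)=nD_{a(x)}(x,x')+\tfrac12d^TWd. \tag{2}$$

In Sections II and III we assume $1\le l<m$. For $a\in\mathbb R^m$, let $\theta(a)$ be the larger of $1/2$ and the $(l+1)$-th largest entry of $a$. The *margin* of coordinate $i$ is $\rho_i(a)=|a_i-\theta(a)|$. We call $x\in\mathcal X$ *$\varsigma$-stable for $a$* if $D_a(x,x')\ge-\varsigma$ for all $x'\in\mathcal X$ differing from $x$ in at most two entries.

Rank the coordinates by increasing margin, and let $T=\{i_1<\dots<i_k\}$ be the set of ranks where $x'$ differs from $x$. With $i_0=0$, let

$$\lambda(T)=\sum_{j=1}^k\big(1+\lfloor\log_2(i_j-i_{j-1})\rfloor\big)$$

be the number of binary digits in the gaps of $T$. Put $\mathcal T_t=\{T:\lambda(T)\le t\}$, $t_0=4(1+\lfloor\log_2m\rfloor)$ and $\psi(i)=2l\ln(1+i/2l)$.

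*Lemma 1:*

(a) $|T|\le\lambda(T)$ and $|\mathcal T_t|\le3^t$.

(b) If $\lambda(T)>t\ge t_0$, then $T$ is a disjoint union of at most $3\lambda(T)/t$ members of $\mathcal T_t$.

(c) If $|T|\le2l$, then $|T|\lambda(T)\le6\sum_{i\in T}\psi(i)$.

(d) $\lambda(T)\le4|T|L+u$. In particular, $\lambda(T)\le9lL$ if $|T|\le2l$.

*Proof:* See Appendix A. ∎

For a center $x$, with the ranking given by $a(x)$, define

$$\mu_t=\max_{T',T''\in\mathcal T_t}\|W_{T'\cup T''}\|,\qquad \mu_t^*=\min_{x'\in\mathcal X:\ \lambda(T)>t}\frac{nt\,D_{a(x)}(x,x')}{2|T|\lambda(T)}.$$

Here $W_U$ is a principal submatrix, and an empty minimum is $+\infty$. If $\lambda(T)>t\ge t_0$, splitting $d$ by Lemma 1(b) and applying Cauchy–Schwarz gives

$$|d^TWd|\le3\mu_t|T|\lambda(T)/t. \tag{3}$$

By (2) and (3), the inequality $\mu_t<\mu_t^*$ certifies that every $x'$ with $\lambda(T)>t$ is worse than $x$. Hence the decoder in Table I is exact.

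**Table I. Decoding with a digit budget**

| Step | Operation |
|---|---|
| 1. Initialize | Let $\hat x$ minimize $D_{a(0)}(0,\cdot)$ over $\mathcal X$, by sorting. |
| 2. Descend | While some $x'\in\mathcal X$ differing from $\hat x$ in at most two entries has $f(x')<f(\hat x)-w$, set $\hat x\leftarrow x'$. |
| 3. Rank | Rank the coordinates by the margins of $a(\hat x)$. Set $t\leftarrow t_0$. |
| 4. Certify | While $\mu_t\ge\mu_t^*$, set $t\leftarrow t+1$. |
| 5. Search | Search depth-first in rank order, pruning when the weight exceeds $l$ or the digit count exceeds $t$. Return the best leaf. |

*Remark 1:* By (2), Step 1 ends within $l^2w$ of the optimum, so Step 2 makes at most $l^2$ moves. Also by (2), both $\hat x$ and any minimizer of (1) are $3w/n$-stable for their own vectors $a(\cdot)$.

*Remark 2:* All the $\mu_t^*$ come from one shortest-path computation on a trellis with $O(m^5)$ states. A state records the position, the last changed position, the number of changes, the digit count and the weight. Testing $\|W_U\|<\mu_t^*$ takes two Cholesky factorizations. If $t_*$ is the final budget, the total cost is $\mathcal C=O(nm^2+m^5+m^39^{t_*})$.

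## III. Expected Complexity of the Decoder

We use the following standard bounds.

- (F1) For $0<z\le n$, $\mathcal P(|\chi_n^2-n|>4\sqrt{nz})\le2e^{-z}$ [17].
- (F2) The singular values of a standard Gaussian $n\times k$ matrix, $k\le n$, lie within $\sqrt k+v$ of $\sqrt n$, except with probability $2e^{-v^2/2}$ [18].
- (F3) A sum $X$ of independent indicators with mean $M$ satisfies $\mathcal P(X\le M/2)\le e^{-M/8}$ and $\mathcal P(X\ge j)\le(eM/j)^j$.

The ranking depends on $W$. We handle this by summing over all stable centers, after comparing each with a channel without interference. Fix $A\ge10^6$, and call $z$ *admissible* if

$$z\ge A,\qquad L(l+z)\le e^{-3A}\sqrt{nz}.$$

*Lemma 2:* Let $z$ be admissible, $\delta=\sqrt{z/n}$ and $t=10^6z/A$. Let $b=x_t+\tau\xi$, where $\tau>0$ and $\xi\sim\mathcal N(0,I_m)$. Call $(x,a)$ *compatible* if $\|a-b\|_\infty\le6\delta$ and $x$ is $12\delta$-stable for $a$. With probability at least $1-2m^2e^{-z}$:

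(i) At most $e^{z/4}$ vectors $x$ occur in compatible pairs.

(ii) For every compatible pair, ranked by $a$, and every $x'\in\mathcal X$ with $\lambda(T)>t$,
$$D_a(x,x')\ge100\,\delta|T|\lambda(T)/t.$$

(iii) For all $|U|\le2z$, we have $\|\xi_U\|^2\le24Lz$, and $\|(x_t-x)_U\|^2\le2A\tau^2Lz$ for every such $x$.

*Proof:* See Appendix B. ∎

*Lemma 3:* For each $K\ge1$ there is a constant $C_K$ with the following property. Let $t$ be an integer with $\max\{t_0,C_K(1+u)\}\le t<9lL$. With probability at least $1-e^{-Kt}$, every center $x$ that is $3w/n$-stable for $a(x)$ satisfies

$$\mu_t\le20\sqrt{Knt},\qquad nD_{a(x)}(x,x')\ge200\sqrt{Knt}\,\frac{|T|\lambda(T)}t \tag{4}$$

for all $x'\in\mathcal X$ with $\lambda(T)>t$.

*Proof:* See Appendix C. ∎

*Theorem 1:* For each $k\ge1$ there is a constant $c_k$ such that, for all $1\le l<m\le n$, $\sigma>0$ and $x_t\in\mathcal X$, the cost of the exact decoder in Table I satisfies

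$$\big(\mathbb E\,\mathcal C^k\big)^{1/k}\le c_k\Big(nm^2+m^{16}\exp\big(c_k\,l^2\ln^2(en/l)/n\big)\Big).$$

*Proof:* Let $K=1+k\ln9$ and $t_1=\max\{t_0,\lceil C_K(1+u)\rceil\}$. Inequalities (4) imply $\mu_t<\mu_t^*$. For $t\ge9lL$ we have $\mu_t^*=\infty$ by Lemma 1(d). So $\mathcal P(t_*>t)\le e^{-Kt}$ for all $t\ge t_1$, and $\mathbb E\,9^{kt_*}\le9^{kt_1}+2\cdot9^k$. Now use Remark 2 and $9^{t_0}=O(m^{13})$. ∎

The lower bound needs one more consequence of Lemma 3. Define the *defect* of $x$ by

$$\mathcal D(x)=\sum_i\big[(1-2x_i)(a_i(x)-\tfrac12)\big]_+.$$

*Corollary 1:* On the event of Lemma 3 with $K=1$, every $x\in\mathcal X$ satisfies
$$f(x)-\min_{\mathcal X}f\le2n\mathcal D(x)+10\sqrt n\,t^{3/2}.$$

*Proof:* Let $x^\star$ be a minimizer, $d=x-x^\star$ and $\Delta=f(x)-f(x^\star)$. Identity (2) centered at $x$ gives $\Delta\le n\mathcal D(x)+\frac12|d^TWd|$.

Now take $x^\star$ as the center. If $\lambda(T)\le t$, then $\frac12|d^TWd|\le\frac12\mu_tt\le10\sqrt n\,t^{3/2}$. Otherwise (3) and (4) give $\frac12|d^TWd|\le0.15\,nD_{a(x^\star)}(x^\star,x)$, and then (2) gives $\frac12|d^TWd|\le\Delta/2$. ∎

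## IV. A Lower Bound for All Exact Decoders

### A. The testing problem

Fix $p,\gamma,\beta\in(0,1/4)$. In the *negatively spiked Wishart problem* of dimension $N$, one observes a matrix $Z$ with $N$ columns and $N-\lfloor\gamma N\rfloor$ rows.

- Under the null law, the rows are independent $\mathcal N(0,I)$ vectors.
- Under the planted law, first draw $v$ with independent entries, equal to $\pm1/\sqrt{pN}$ with probability $p/2$ each and to zero otherwise. The rows are then independent $\mathcal N(0,I-(1-\beta)vv^T)$ vectors. In the exponentially unlikely case that this covariance is indefinite, use $I$.

*Hypothesis W:* For all fixed $p,\gamma,\beta\in(0,1/4)$ and $c>0$, no sequence of randomized tests using $O(\exp(N^{1-c}))$ operations has both error probabilities tending to zero.

This is the prediction of the low-degree method. The degree-$o(N)$ likelihood ratio of this problem has bounded norm [9, Theorem 2.3]; see also [8]. Only Corollaries 2 and 3 use the hypothesis.

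Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Define

$$\tau=\frac\sigma{\sqrt n},\qquad q=m\bar\Phi\Big(\frac1{2\tau}\Big),\qquad \varrho=\frac m\tau\,\phi\Big(\frac1{2\tau}\Big),\qquad \delta=\frac\varrho n,\qquad u_\sigma=\frac{\varrho^2}n.$$

Thus $q$ is the expected number of errors made by thresholding at $1/2$ without interference, and $\varrho$ is the density of coordinates at that threshold. Fix $\epsilon\in(0,1/4)$, and let $m\to\infty$ with

$$m\le n\le m/\epsilon,\qquad m^{1/2+\epsilon}\le q\le m^{1-\epsilon}. \tag{5}$$

Then $\tau^{-2}\asymp\ln m$, $\varrho\sim q/2\tau^2$ and $u_\sigma=\varrho\delta=n\delta^2\asymp q^2\ln^2m/n$. In particular $u_\sigma\ge m^\epsilon$ and $\delta\le m^{-\epsilon/2}$ for large $m$. Implied constants may depend on $\epsilon$, and "w.h.p." means with probability $1-o(1)$.

### B. Successive cancellation

Let $h_i$ be $(1-2x_{t,i})$ times column $i$ of $H$. These vectors are independent and standard Gaussian. Identify a binary vector with the set $E$ on which it differs from $x_t$. Then
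$$f(E)=\tfrac12\|\nu-s(E)\|^2,\qquad s(E)=\sum_{i\in E}h_i.$$

The reduction will generate $\nu$ itself. It needs a nearly optimal set that leaves most of the randomness in the borderline columns untouched.

Let $\Gamma$ be a large absolute constant. Put $v_j=2^{J-j}\Gamma\delta$ for $0\le j\le J$, where $J=O(\ln m)$ is the largest integer for which $v_0\le\tau^4$. Starting from $r_0=\nu$, set

$$S_j=\{i\notin S_0\cup\dots\cup S_{j-1}:\ h_i^Tr_j/n>\tfrac12+v_j\},\qquad r_{j+1}=r_j-s(S_j).$$

Let $\bar E=S_0\cup\dots\cup S_J$. For $i\notin\bar E$, the final margin is $\rho_i=\frac12-h_i^Tr_{J+1}/n$.

Apply Gram–Schmidt to $\nu,s(S_0),\dots,s(S_J)$ to get $e_0,\dots,e_{J+1}$, inserting an arbitrary new unit vector when a set is empty. Let $P_j$ project onto the span of $e_0,\dots,e_j$, and put $P=P_{J+1}$. Let $\mathcal F$ record $\nu$, the sums $s(S_j)$, and the numbers $h_i^Te_j$ for all $i\notin S_0\cup\dots\cup S_{j-1}$, $0\le j\le J+1$.

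*Lemma 4:* Given $\mathcal F$, the vectors $(I-P)h_i$, $i\notin\bar E$, are standard Gaussian in the range of $I-P$, and are independent of one another and of the selected columns. Under (5) there is $C_*=C_*(\epsilon)$ such that w.h.p.:

(i) $|\bar E|\le4q$, and $\|Ph_i\|^2=O(\ln m)$ for all $i\notin\bar E$.

(ii) For every $\rho\in[\delta,\tau^4]$, at least $\varrho\rho/3$ indices $i\notin\bar E$ have $0\le\rho_i\le\rho$.

(iii) $f(E)\ge f(\bar E)-C_*n\delta u_\sigma$ for every $E\subseteq\{1,\dots,m\}$.

*Proof:* See Appendix D. ∎

### C. The reduction

We hide an improvement over $\bar E$ that is larger than (iii) permits. A single scale of margins only yields an improvement of order $n\delta u_\sigma$, which need not beat $C_*$. We therefore use many scales, arranged so that each contributes a fixed gain.

*Theorem 2:* For every $\epsilon\in(0,1/4)$ there are $p,\gamma,\beta\in(0,1/4)$ with the following property. Assume (5), and that either $l=m$ or $l\ge\|x_t\|_0+5q$. Suppose an exact decoder for (1) stops within $\mathcal C$ operations w.h.p. Then, for any $N$ with $u_\sigma\le pN\le2u_\sigma$, the negatively spiked Wishart problem of dimension $N$ has a randomized test with $\mathcal C+\mathrm{poly}(m)$ operations and vanishing error probabilities.

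*Proof:* Let $\kappa=168^2$, and fix an integer $\Lambda>18\kappa^2+C_*+1$. Put $p=4^{-\Lambda}$ and $\gamma=\kappa p$. Choose $\beta$ so that $5\sqrt\beta/\gamma\le2^{-\Lambda}/30$. Write $N_0=\lfloor\gamma N\rfloor$, so that $\kappa u_\sigma-1\le N_0\le2\kappa u_\sigma$.

*1) Construction.* Let $B$ be an orthonormal basis of $V=\ker Z$. Independently draw a Haar orthogonal $N_0\times N_0$ matrix $O$, and the triangular QR factor $R$ of a standard Gaussian $N\times N_0$ matrix. Put $Y=BOR$.

Draw $\nu,h_1,\dots,h_m$ and run successive cancellation. Sort the indices $i\notin\bar E$ with $\rho_i\ge0$ by increasing margin. Let $I_0$ consist of the first $N_0$. For $j=1,\dots,\Lambda$, let $I_j$ consist of the next $2^j\lfloor u_\sigma\rfloor$. By Lemma 4(ii), these sets exist w.h.p., and

$$\rho_i\le6\kappa\delta\ \text{ on }I_0,\qquad \rho_i\le6(\kappa+2^j)\delta\ \text{ on }I_j. \tag{6}$$

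If they do not exist, leave the instance unchanged.

Assign to each $i\in I_j$, $j\ge1$, its own block of $4^{\Lambda-j}$ indices in $\{1,\dots,N\}$. The blocks can be disjoint, since they need at most $4^\Lambda u_\sigma\le N$ indices. Let $c_i$ be the indicator vector of the block, scaled to unit length.

Write $Q_0R_0$ for the QR factorization of the matrix with columns $(I-P)h_i$, $i\in I_0$. For each $i\in I_1\cup\dots\cup I_\Lambda$, overwrite the coordinates $Q_0^Th_i$ by $Y^Tc_i$. This changes neither $\mathcal F$ nor $f(\bar E)$. Form $H$ and $y=Hx_t+\nu$ from the new columns.

Run the decoder for $\mathcal C$ operations. Answer "null" exactly when it stops with a value at least $f(\bar E)-C_*n\delta u_\sigma$.

*2) The null law.* Here $BO$ is a uniform orthonormal frame, so $Y$ is standard Gaussian. The $c_i$ are orthonormal, so the $Y^Tc_i$ are independent standard Gaussian vectors. By Lemma 4, overwriting preserves the joint law of $(H,\nu,\mathcal F)$. The decoder therefore stops w.h.p., and by Lemma 4(iii) the answer is "null" w.h.p.

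*3) The planted law.* All estimates below hold w.h.p. We have $\|v\|=1+o(1)$ and $\|Zv\|\le\sqrt{2\beta N}$. The restriction of $Z$ to $v^\perp$ is standard Gaussian, so by (F2) the least nonzero singular value of $Z$ is at least $\gamma\sqrt N/3$. Hence $v$ is within distance $2^{-\Lambda}/30$ of $V$.

For $j\ge1$, let $T_j$ contain the $i\in I_j$ whose block holds exactly one nonzero entry of $v$, that entry being positive. These events are independent, with probability between $\frac384^{-j}$ and $\frac124^{-j}$. Therefore
$$\tfrac132^{-j}u_\sigma\le|T_j|\le2^{-j}u_\sigma.$$

Let $T'=T_1\cup\dots\cup T_\Lambda$ and $c=\sum_{i\in T'}c_i$. Then $\|c\|^2\le u_\sigma$ and

$$c^Tv=\sum_{j=1}^\Lambda\frac{2^j|T_j|}{\sqrt N}\ge\frac{\Lambda u_\sigma}{3\sqrt N}.$$

Since $N\le2\cdot4^\Lambda u_\sigma$, it follows that
$$\|B^Tc\|\ge\frac{c^Tv-2^{-\Lambda}\|c\|/30}{\|v\|}\ge\frac{\Lambda u_\sigma}{4\sqrt N}.$$
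The singular values of $R$ lie in $[\sqrt N/2,2\sqrt N]$. Thus $g=Y^Tc$ satisfies $\Lambda u_\sigma/8\le\|g\|=O(u_\sigma)$.

The law of $OR$ is invariant under right rotations, so $g$ has a uniform direction. Index its entries by $I_0$ and let $T_0=\{i:g_i<0\}$. Then $\sum_{i\in T_0}g_i\le-0.39\sqrt{N_0}\,\|g\|$.

The entries of $R_0$ above the diagonal are standard Gaussian. Its diagonal entries are $\chi$ variables with $n(1-o(1))$ degrees of freedom. As $N_0=o(n)$, we get $\|R_0-\sqrt nI\|=o(\sqrt n)$. Using $\sqrt{nu_\sigma}=n\delta$,

$$s(T')^T(I-P)s(T_0)=g^TR_0\mathbf 1_{T_0}\le-\tfrac13\sqrt{n\kappa u_\sigma}\,\|g\|\le-7\Lambda\,n\delta u_\sigma. \tag{7}$$

Put $T=T_0\cup T'$. Then

$$f(\bar E\cup T)-f(\bar E)=n\sum_{i\in T}\rho_i+\tfrac12\big(\|s(T)\|^2-n|T|\big). \tag{8}$$

By (6), the first term is at most $(6\Lambda+18\kappa^2)n\delta u_\sigma$.

For the second term, note that given $\mathcal F$, the set $T$ is independent of the Gaussian components that were not overwritten. Hence (F1) and Lemma 4(i) give

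$$\begin{aligned}
\|Ps(T)\|^2&=O(u_\sigma^2\ln m),\\
\|(I-P)s(T_0)\|^2&\le n|T_0|+O(u_\sigma\sqrt{n\ln m}),\\
\|(I-P)s(T')\|^2&\le\|g\|^2+n|T'|+O(u_\sigma\sqrt{n\ln m}).
\end{aligned}$$

The three error terms and $\|g\|^2$ are all $o(n\delta u_\sigma)$. Substituting these bounds and (7) in (8),

$$f(\bar E\cup T)-f(\bar E)\le(18\kappa^2-\Lambda+o(1))\,n\delta u_\sigma<-C_*n\delta u_\sigma.$$

Finally, $|\bar E\cup T|\le4q+O(u_\sigma)\le5q$, so this point is feasible. An exact decoder either does not stop in time or returns a value below the threshold. In both cases the answer is "planted". ∎

*Corollary 2:* Assume Hypothesis W. Fix $\alpha\ge1$, $\vartheta\in(1/2,1)$ and $c>0$. Let $n=\lceil\alpha m\rceil$, $l=\lfloor m^\vartheta\rfloor$ and $\|x_t\|_0\le l/2$, and choose $\sigma$ so that $q=l/10$. Then no exact decoder has expected complexity $O(\exp(m^{2\vartheta-1-c}))$.

*Proof:* By Markov's inequality, a decoder stops w.h.p. within $m$ times its expected cost. In Theorem 2 we have $N=m^{2\vartheta-1+o(1)}$, and every large $N$ is allowed for some $m$. The resulting tests would contradict the hypothesis. ∎

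*Remark 3:* For the same parameters, Theorem 1 gives $\exp(O(m^{2\vartheta-1}\ln^2m))$. Since $N\asymp u$, the reduction loses only a constant factor in the exponent. The remaining gap comes from the form of Hypothesis W.

## V. An Application: Maximum-Likelihood MIMO Detection

Theorem 2 permits $l=m$, so it also covers the classical problem of [3], [4]. Consider

$$\tilde y=\sqrt{\mathrm{SNR}/m}\,H\tilde x+\tilde\nu,\qquad \tilde x\in\{\pm1\}^m,\quad n=m,\quad \tilde\nu\sim\mathcal N(0,I).$$

*Corollary 3:* Assume Hypothesis W. Let $\mathrm{SNR}=r\ln m$ with $0<r<1$ fixed, and let $c>0$. Then no exact maximum-likelihood detector has expected complexity $O(\exp(m^{1-r-c}))$.

*Proof:* Substituting $\tilde x=2x-\mathbf 1$ gives (1) with $l=m$ and $\sigma^2=m/(4\,\mathrm{SNR})$. Then $q=m\bar\Phi(\sqrt{\mathrm{SNR}})=m^{1-r/2+o(1)}$ satisfies (5) for small $\epsilon$, and $u_\sigma=m^{1-r+o(1)}$. Conclude as in Corollary 2. ∎

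Under the hypothesis, no choice of radius, ordering, lattice reduction or valid pruning bound makes sphere decoding polynomial in this range. The range extends to half the SNR, about $2\ln m$, at which maximum likelihood recovers the transmitted vector.

## VI. Conclusion

In the binary Gaussian model, exact sparse decoding takes polynomial expected time at every noise level when $l=O(\sqrt{n/\ln n})$. Under Hypothesis W, with $n/m$ fixed and $l=m^\vartheta$, $1/2<\vartheta<1$, the power $2\vartheta-1$ in the exponent of our decoder cannot be lowered.

The lower bound does not cover decoders that may occasionally return a wrong answer. For $l<m$ it also needs slack between $\|x_t\|_0$ and $l$. The constants in both theorems are very large, and we make no claim about practical running times. Larger alphabets and the exact dependence on the SNR remain open.

## Appendix

### A. Proof of Lemma 1

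(a) Each gap has at least one digit. Each digit is a leading one, another one, or a zero, and the first digit is a leading one. So at most $3^{j-1}$ sets have $\lambda(T)=j\ge1$.

(b) Cut $T$ into consecutive runs, closing a run once its gaps have at least $t/2$ digits. There are at most $2\lambda(T)/t+1\le3\lambda(T)/t$ runs, each with at most $t/2+t_0/4$ digits. Measuring the first gap of a run from zero adds at most $t_0/4$.

(c) Let $k=|T|$, $g_j=i_j-i_{j-1}$, $\omega_j=(1+i_j/k)^2$ and $S=\sum_j\ln(1+i_j/k)$. We have
$$\sum_j\frac{g_j}{\omega_j}\le\int_0^\infty(1+x/k)^{-2}dx=k.$$
Summing $\ln g_j\le g_j/\omega_j-1+\ln\omega_j$ gives $\sum_j\ln g_j\le2S$. Since $i_j\ge j$, also $S\ge(2\ln2-1)k$. Hence $\lambda(T)\le k+2S/\ln2\le6S$. Finally, $k\ln(1+i/k)\le\psi(i)$ for $k\le2l$.

(d) Concavity gives $\lambda(T)\le k+k\log_2(m/k)$. Now use $k\ln(m/k)\le2kL+me^{-2L}$, $me^{-2L}\le u/7$ and $u\le lL$. ∎

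### B. Proof of Lemma 2

Admissibility gives $u\le e^{-6A}z$ and $\delta\le e^{-3A}$. Since

$$\mathbb E\exp\Big(\tfrac14\sum_i(\xi_i^2-8L)_+\Big)\le(1+\sqrt2e^{-2L})^m\le e^u,$$

we have $\sum_i(\xi_i^2-8L)_+\le8z$ except with probability $e^{-z}$. We assume this event. It gives the bound on $\xi_U$ in (iii).

*1) The case $\tau^2\le1/(AL)$.*

Let $B=\{i:\tau|\xi_i|>1/8\}$. On $B$ we have $\xi_i^2\ge16L$. So $\sum_B\xi_i^2\le16z$ and $|B|\le2^{10}\tau^2z$.

Take a compatible pair. Off $B$ we have $|a_i-x_{t,i}|\le1/4$. By stability under deletions, every false one of $x$ lies in $B$. If $x$ misses a one of $x_t$ off $B$, stability under insertions forces $\|x\|_0=l$. In that case misses are no more numerous than false ones. Hence $B'=B\cup\operatorname{supp}(x_t-x)$ satisfies
$$|B'|\le2|B|\le2^{11}\tau^2z,$$
which proves (iii).

By Lemma 1(d), $\operatorname{supp}(x_t-x)$ has at most $8193z/A$ digits in the original ordering. Lemma 1(a) now gives (i).

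On $B$ we have $|a_i-x_{t,i}|\le2\tau|\xi_i|\le16\tau^2\xi_i^2$. Each changed coordinate outside $B'$ adds at least $1/4$ to $D_a$. Therefore

$$D_a(x,x')\ge\frac{|T|}4-\sum_{i\in B'}\Big(\frac34+|a_i-x_{t,i}|\Big)\ge\frac{|T|}4-2^{11}\tau^2z\ge\frac{|T|}4-\frac t{400L}.$$

If $\lambda(T)>t$, Lemma 1(d) gives $|T|\ge t/8L$, so $D_a(x,x')\ge|T|/5$. Since $\lambda(T)\le9lL$, admissibility gives $100\delta\lambda(T)/t\le Ae^{-3A}<1/5$. This proves (ii).

*2) The case $\tau^2>1/(AL)$.*

Here $\|(x_t-x)_U\|^2\le2z$ gives (iii). We next show that the sorted margins of $b$ satisfy

$$\rho_{(i)}(b)\ge\delta\big(A\psi(i)/z-1\big)\quad\text{for all }i. \tag{9}$$

Let $M(v)=\sum_i\mathcal P(b_i>v)$. The bound $\phi(v)\le(1+v_+)\bar\Phi(v)$ implies $\phi\le3\sqrt L\,\bar\Phi+e^{-L}$. As $me^{-L}\le l$, the function $\ln(M+l)$ is Lipschitz with constant $\omega=3\sqrt A\,L$.

At most $l$ entries of $b$ exceed $\theta(b)$. Applying (F3) at the level where $M=2l+8z$, if there is one, shows that $M(\theta(b))\le2l+8z$ except with probability $e^{-z}$.

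Inequality (9) is trivial for $i\le z/A$. Fix $i>z/A$, so that $i\ge2$, and put $v=\delta A\psi(i)/z$. Then $2\omega v=\alpha\ln(1+i/2l)$ with $\alpha=12A^{3/2}lL/\sqrt{nz}\le1$. If $M(\theta')\le2l+8z$, the expected number of entries within $v$ of $\theta'$ is at most

$$(3l+8z)(e^{2\omega v}-1)\le(3l+8z)\frac{\alpha i}{2l}\le48A^{3/2}e^{-3A}\,i.$$

The threshold $\theta(b)$ is either $1/2$ or an entry $b_j$. For each of these $m+1$ choices of $\theta'$, condition on its value and apply (F3) to the other entries. The probability that $M(\theta')\le2l+8z$ and at least $i-1$ of them lie within $v$ of $\theta'$ is at most
$$(96eA^{3/2}e^{-3A})^{i/2}\le e^{-Ai}\le e^{-z}.$$
So (9) holds, and the total failure probability is at most $(2+m(m+1))e^{-z}\le2m^2e^{-z}$.

Now let $x$ be $\varsigma$-stable for $a$, and write $\theta=\theta(a)$. One of the $l+1$ largest entries of $a$ has an index $j$ with $x_j=0$.

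- If $x_i=1$, deleting $i$ and swapping $i$ with $j$ together show that $a_i\ge\theta-\varsigma$.
- If $x_i=0$ and $\|x\|_0=l$, swaps show that $l+1$ entries are at least $a_i-\varsigma$. So $a_i\le\theta+\varsigma$.
- If $\|x\|_0<l$, insertions show that $a_i\le\frac12+\varsigma$ whenever $x_i=0$. Taking $i=j$ gives $\theta\le\frac12+\varsigma$.

It follows that

$$D_a(x,x')=\sum_i(\theta-a_i)(x_i'-x_i)+(\theta-\tfrac12)(\|x\|_0-\|x'\|_0)\ge\sum_{i\in T}\big(\rho_{(i)}(a)-3\varsigma\big).$$

For a compatible pair, $\varsigma=12\delta$, and the sorted margins of $a$ and $b$ differ by at most $12\delta$. By (9) and Lemma 1(c),
$$D_a(x,x')\ge\delta|T|\Big(\frac{10^6\lambda(T)}{6t}-49\Big),$$
which gives (ii).

The three observations also show that $b$ determines $x_i$ whenever $\rho_i(b)>24\delta$. By (9), the number $k$ of other coordinates satisfies $\psi(k)\le25z/A$. A $k$-set has at most $e^{2\psi(k)}$ subsets of size at most $l$: use the bound $2^k$ for $k\le2l$ and $(ek/l)^l$ otherwise. This proves (i). ∎

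### C. Proof of Lemma 3

Take $A=4\cdot10^6K$ and $z=4Kt$, so that $t=10^6z/A$. Let $z_j=2^jz$ for $0\le j\le j^*$, where $j^*$ is the least index with $z_{j^*}\ge4lL$. Then $|\mathcal X|\le e^{z_{j^*}/4}$ and $C_K(1+u)\le z_j\le36KlL$.

The inequalities $C_Ku\le t<9lL$ give $lL/n<9/C_K$. So $l/n$, and with it $lL^3/n$, is as small as we wish when $C_K$ is large. All the $z_j$ are then admissible.

By (F1) and polarization, $w\le4\sqrt{nz}$ except with probability $4m^2e^{-z}$. It therefore suffices to treat centers that are $12\sqrt{z/n}$-stable.

*1) The law at a fixed center.* Fix $x\in\mathcal X$. Put $e=x_t-x$, $\eta=\|e\|^2$, $s^2=\sigma^2+\eta$ and $\Sigma=I-ee^T/s^2$. The vector $\omega=(y-Hx)/s$ is standard Gaussian. The matrix $H-\omega e^T/s$ is independent of $\omega$ and has independent $\mathcal N(0,\Sigma)$ rows. Splitting it along $\omega$ and $\omega^\perp$ gives

$$H^TH=gg^T+S,\qquad a(x)=x+\tau g,\qquad g=\sqrt Q\,e/s+\xi^0,\qquad\tau=s\sqrt Q/n,$$

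where $Q=\|\omega\|^2\sim\chi_n^2$, $\xi^0\sim\mathcal N(0,\Sigma)$ and $S\sim\mathrm{Wishart}(n-1,\Sigma)$ are independent.

Let $\zeta\sim\mathcal N(0,1)$ be independent of the data. Then $\xi=\xi^0+\zeta e/s$ is standard Gaussian and independent of $(Q,S)$. With $b=x_t+\tau\xi$,

$$a(x)-b=\big(Q-n-\zeta\sqrt Q\big)\,e/n. \tag{10}$$

The law of $(Q,\xi)$ does not depend on $x$, and $\tau$ depends on $x$ only through $\eta$.

*2) Summing over centers.* Let $\mathcal S_x$ be the event that $|\zeta|\le1$ and $x$ is $12\sqrt{z/n}$-stable for $a(x)$. Let $\mathcal G_j$ be the event that $|Q-n|\le4\sqrt{nz_j}$ and that the conclusions of Lemma 2 hold at level $z_j$. Then $\mathcal P(\mathcal G_j^c)\le3m^2e^{-z_j}$.

By (10), the pair $(x,a(x))$ is compatible at level $z_j$ on $\mathcal S_x\cap\mathcal G_j$. Fix $\eta$, and let $\mathcal A\subseteq\mathcal G_j$ be any event defined by $(Q,\xi)$. Summing over the centers with this $\eta$, Lemma 2(i) gives

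$$\sum_x\mathcal P(\mathcal S_x\cap\mathcal A)\le e^{z_j/4}\,\mathcal P(\mathcal A). \tag{11}$$

Apply (11) to each $\mathcal G_j\cap\mathcal G_{j-1}^c$, and use the bound on $|\mathcal X|$ for $\mathcal G_{j^*}^c$. This yields

$$\sum_x\mathcal P(\mathcal S_x\cap\mathcal G_0^c)\le3m^2\Big(\sum_{j\ge1}e^{-z_j/4}+e^{-3z/4}\Big)\le9m^2e^{-z/2}. \tag{12}$$

*3) The bound on $\mu_t$.* Condition on $(Q,\xi^0,\zeta)$ in $\mathcal S_x\cap\mathcal G_0$. The second inequality in (4) is then Lemma 2(ii). The ranking is fixed, and $S$ keeps its law.

At most $9^t\le e^z$ sets $U$ occur in $\mu_t$, each of size at most $2z$. By (F2) with $v=\sqrt{8z}$, all of them satisfy $\|(S-(n-1)\Sigma)_U\|\le9\sqrt{nz}$, except with probability $e^{-z}$. Now write

$$W=\big(S-(n-1)\Sigma\big)-I-(n-1)ee^T/s^2+gg^T,\qquad g=\xi+(\sqrt Q-\zeta)e/s.$$

Since $\tau^2\le2s^2/n$, Lemma 2(iii) gives $n\|e_U\|^2/s^2\le4ALz$ and $\|g_U\|^2\le48Lz+32ALz$. So the last three terms have total norm at most $40ALz\le\sqrt{nz}$ on $U$. Thus $\mu_t\le10\sqrt{nz}$, as required. By (11), the exceptional probabilities sum to at most $e^{-3z/4}$ for each $\eta$.

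There are at most $2m$ values of $\eta$. The restriction $|\zeta|\le1$ costs a factor less than two, because $\zeta$ is independent of the data. Together with (12), the total failure probability is at most $50m^3e^{-z/2}$. This is at most $e^{-Kt}$, since $t\ge\max\{t_0,C_K\}$. ∎

### D. Proof of Lemma 4

Reveal $\mathcal F$ in order. In round $j$, first reveal $h_i^Te_j$ for the columns not yet selected, which determines $S_j$. Then reveal $s(S_j)$, which determines $e_{j+1}$. By induction, the components $(I-P_j)h_i$ of the unselected columns remain independent and standard Gaussian. This proves the first assertion.

Put $\xi_{ij}=h_i^Te_j$ if $i$ was not selected before round $j$, and let $\xi_{ij}$ be a fresh standard normal otherwise. Then $\xi_1,\dots,\xi_m\in\mathbb R^{J+2}$ are independent and standard Gaussian.

*1) Uniform estimates.* W.h.p., $\max_i\|\xi_i\|^2=O(\ln m)$. By (F1) and a union bound, w.h.p. all sets with $|E|\le m/\ln^4m$ satisfy

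$$\|s(E)\|^2=n|E|(1+o(\tau^2)),\qquad\|\nu-s(E)\|^2=n\sigma^2(1+o(\tau^2)). \tag{13}$$

We also use the relative Vapnik–Chervonenkis inequality [19, Theorem 5.1]. Suppose a class of sets has at most $G$ traces on any $2m$ points, and put $\ell=\ln(4Gm)$. With probability at least $1-2/m$, the sample count $X$ and its mean $M$ satisfy $M-X\le2\sqrt{M\ell}$ and $X-M\le2\sqrt{X\ell}$ for every set in the class.

For intersections $\Pi$ of at most $J+4$ half-spaces, $\ln G=O(\ln^3m)$. So w.h.p., for all such $\Pi$,

$$\tfrac12m\,\mathbb G(\Pi)-\ln^4m\le\#\{i:\xi_i\in\Pi\}\le2m\,\mathbb G(\Pi)+\ln^4m, \tag{14}$$

where $\mathbb G$ is standard Gaussian measure. In particular, $\Pi$ may depend on the data. We work on these events.

*2) The sizes $k_j=|S_j|$.* We show by induction that

$$q/3\le k_0\le3q,\qquad\varrho v_j/5\le k_j\le5\varrho v_j\quad(1\le j\le J). \tag{15}$$

As $\varrho v_0=o(q)$, this will prove (i).

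Let $b_j$ be the coordinate vector of $r_j/n$ in the basis $(e_0,\dots,e_{J+1})$, and put $\alpha_j(\xi)=\xi^Tb_j$. Assume (15) for the rounds before $j$, where $j\le J+1$. By (13), $\|b_j\|^2=\tau^2(1+o(\tau^2))$. This has two consequences.

- $|\alpha_j(\xi_i)|\le C_0$ for all $i$, where $C_0\ge1$ is a constant.
- Under $\mathbb G$, the density of $\alpha_j$ at $\frac12+v$ is $(1+o(1))\varrho/m$ for $|v|\le2\tau^4$, and is no larger for any $v\ge0$.

For $j\le J$, the set $S_j$ consists of the $i$ for which $\xi_i$ lies in

$$\Pi_j=\{\alpha_{j'}\le\tfrac12+v_{j'}\text{ for all }j'<j,\quad\tfrac12+v_j<\alpha_j\le C_0\}.$$

Since $m\mathbb G(\Pi_0)\sim q$, the case $j=0$ follows from (14).

Put $w_0^2=8q/n$ and $w_{j'}^2=20\delta v_{j'}$ for $j'\ge1$. Then $\sum_{j'}w_{j'}^2/v_{j'}^2\le40/\Gamma+o(1)$.

For $j'<j$, at most $nw_{j'}^2/2$ columns are subtracted between $r_{j'}$ and $r_j$. Each of them has $|\alpha_{j'}(\xi_i)|\le C_0$. With (13), this gives
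$$\|b_{j'}-b_j\|\le w_{j'},\qquad|(b_{j'}-b_j)^Tb_j|=O(w_{j'}^2).$$
Given $\alpha_j=a\in[0,C_0]$, the variable $\alpha_{j'}-\alpha_j$ thus has variance at most $w_{j'}^2$ and mean $O(w_{j'}^2/\tau^2)=o(w_{j'})$. Hence

$$\mathbb G\big(|\alpha_{j'}-\alpha_j|\ge x\mid\alpha_j=a\big)\le3e^{-x^2/4w_{j'}^2}\qquad(x\ge0). \tag{16}$$

For $1\le j\le J$, let $\pi_j(v)$ be the probability of $\Pi_j$ given $\alpha_j=\frac12+v$. Since $\alpha_{j-1}\le\frac12+2v_j$ on $\Pi_j$, (16) gives, for large $\Gamma$,

$$\int\pi_j(v)\,dv\le\int\sqrt{\pi_j(v)}\,dv\le v_j+5w_{j-1}\le1.5v_j. \tag{17}$$

For $v_j<v\le1.5v_j$, (16) also gives

$$1-\pi_j(v)\le\sum_{j'<j}3e^{-v_{j'}^2/64w_{j'}^2}\le0.1.$$

So $0.44\varrho v_j\le m\mathbb G(\Pi_j)\le2\varrho v_j$, and (14) yields (15).

In the same way, given $\alpha_{J+1}\in[\frac12-\rho,\frac12]$, no threshold is crossed with probability at least $0.9$. Applying (14) proves (ii).

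*3) The defect of $\bar E$.* We compute the defect in the instance with columns $h_i$ and observation $\nu$.

An unselected index has $\alpha_J\le\frac12+v_J$. It contributes $(\alpha_{J+1}-\frac12)_+$, which is at most $v_J+w_J\|\xi_i\|=O(\delta\sqrt{\ln m})$. Integrating (14) over this excess and using (16), the total contribution is

$$O\big(\varrho(v_J^2+w_J^2)+\delta\ln^5m\big)=O(\delta u_\sigma).$$

For the selected indices, we first bound
$$X_j=\sum_{j'>j}\ \sum_{i\in S_{j'}}\xi_{i,j+1}.$$
Coordinate $j+1$ of $b_{j'}$ has modulus at most $w_0$. So, given $\alpha_{j'}\in[0,C_0]$, coordinate $j+1$ of $\xi$ has second moment at most $1+o(1)$. By Cauchy–Schwarz and (17), the integral of its positive part over $\Pi_{j'}$ is at most $2\varrho v_{j'}/m$. Integrating (14) over its level sets gives $\sum_{i\in S_{j'}}(\xi_{i,j+1})_+\le5\varrho v_{j'}$. Hence $X_j\le5\varrho v_j$.

Let $\Delta_j=r_j-r_{J+1}$, so that $\|\Delta_j\|\le nw_j$. An index $i\in S_j$ contributes at most $(h_i^T\Delta_j/n-1-v_j)_+$ to the defect.

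The deviations of the vectors $(I-P_j)h_i$, $i\in S_j$, from their mean are never revealed. Given $\mathcal F$, we may therefore write

$$h_i=P_jh_i+\sqrt{Q_j/k_j}\;e_{j+1}+(I-P_j)(z_i-\bar z_j).$$

Here the $z_i$ are independent standard Gaussian vectors, and $\bar z_j$ is their mean over $S_j$. The number $Q_j=\|(I-P_j)s(S_j)\|^2/k_j$ has law $\chi^2_{n-j-1}$ when it is revealed. Consequently,

$$h_i^T\Delta_j=O(nw_j^2\ln m)+Q_j+\sqrt{Q_j/k_j}\,X_j+(z_i-\bar z_j)^T(I-P_j)\Delta_j.$$

W.h.p., for all $j$, the first term, the difference $Q_j-n$ and the term in $\bar z_j$ are $o(nv_j)$. By (15), the third term is at most $16n\sqrt{\delta v_j}\le nv_j/4$.

So $i$ contributes at most $(w_j|\zeta_i|-v_j/2)_+$, where the $\zeta_i$ are independent standard normals given $\mathcal F$. For $k=1,2$, the $k$-th moments of these terms sum to

$$O\Big(\sum_jk_jw_j^k\,e^{-v_j^2/8w_j^2}\Big)=O(\delta^ku_\sigma).$$

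Indeed, the term $j=0$ is superpolynomially small, and for $j\ge1$ the ratios $v_j^2/w_j^2=v_j/20\delta$ form a geometric sequence. By Chebyshev's inequality, $\mathcal D(\bar E)=O(\delta u_\sigma)$ w.h.p.

*4) The unconstrained minimizer has at most $14q$ elements.* For $|E|\le m/\ln^4m$, (13) gives

$$\frac{f(E)-f(\emptyset)}n\ge\frac{\tau^2|E|}2-\sum_i\big(\alpha_0(\xi_i)-\tfrac12+\tau^2\big)_+.$$

Given a typical $\nu$, the summands are independent, and each exceeds $v\ge0$ with probability at most $(2q/m)e^{-v/3\tau^2}$. Their sum has mean at most $6q\tau^2$ and variance at most $36q\tau^4$, so it is at most $7q\tau^2$ w.h.p. This excludes $14q<|E|\le m/\ln^4m$.

For a set of size $xm$ with $x\ge\ln^{-4}m$, and a constant $c>0$,

$$\mathcal P\big(f(E)\le f(\emptyset)\big)\le\Big(1+\frac{xm}{4\sigma^2}\Big)^{-n/2}\le(1+cx\ln m)^{-m/2}.$$

There are at most $\exp(mx\ln(e/x))$ such sets. The ratio of $\ln(1+cx\ln m)$ to $x\ln(e/x)$ tends to infinity uniformly, as one sees by splitting at $x=(\ln m)^{-1/2}$. A union bound excludes these sets too.

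Finally, apply Corollary 1 to the instance with columns $h_i$, true vector zero and sparsity bound $l'=\lceil14q\rceil$. Its parameter is $u'=l'^2\ln^2(en/l')/n\asymp u_\sigma$, and $t=\lceil C_1(1+u')\rceil$ satisfies the conditions of Lemma 3 for large $m$. Hence, w.h.p.,

$$f(\bar E)-\min_Ef(E)\le2n\mathcal D(\bar E)+O(\sqrt n\,u_\sigma^{3/2})=O(n\delta u_\sigma).$$

This proves (iii). ∎
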